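\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beyond the Quadratic Rate for\\ Agentic Networked Information Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the networked learning model of Kearns, Roth, and Ryu, each agent fits a linear predictor from some of the features and the predictions of its parents. Suppose any $M$ consecutive agents on a path of depth $D$ see all features between them. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam showed that the last agent has excess error $O(M^2/D)$. Their matching example uses $M+1$ features and $M$ different feature sets.

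We show that the quadratic dependence on $M$ breaks as soon as either number is bounded. On a path with $d$ features and no other incoming edges, the excess error is $O(\min\{M,C_d\}\cdot M/D)$, where $C_d$ depends only on $d$. For every fixed $d\ge4$, the optimal rate is therefore $\Theta(M/D)$. If the agents use only $K\ge2$ different feature sets, the excess error is $O(K^4M^{2-2/K}/D)$, however many features there are. Neither bound needs a new assumption on the distribution.

We also show that the best possible $C_d$ is $2^{2^{\Theta(d)}}$, and that the $\Omega(M^2/D)$ lower bound already holds with $O(\log M)$ features. If the path may receive predictions from the rest of the network, it holds with six.
\end{abstract}

\section{Introduction}

When the features of a data set are held by different parties, a simple way to combine them is to pass a prediction around. Each party refits the prediction using its own features and hands the result on. Pipelines of AI agents often have this form. The parties need not take turns evenly: a few may respond often, while one that holds an essential feature responds rarely. We ask how much such waiting costs.

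Kearns, Roth, and Ryu \cite{KRR} gave a model for this process. Agents are the vertices of a directed acyclic graph (DAG). Each one regresses a label $Y$ on a subset of the features $x_1,\ldots,x_d$ and on the predictions of its parents. Its excess error is the amount by which its mean squared error exceeds that of $f^\star$, the best linear predictor from all features. A path is \emph{$M$-covered} if no feature is missed by $M$ consecutive agents on it. They bounded the excess error at depth $D$ on such a path by $O(M/\sqrt D)$.

Bateni et al.\ \cite{Rates} improved this to $O(M^2/D)$ and gave a matching example. Their bound charges for the waiting time $M$ twice. One factor appears because the path is only guaranteed to see all features $D/M$ times. The other appears because a prediction can drift a long way in $M$ small steps while its error hardly falls. In their example, each of these steps has a feature of its own. This leaves open whether the second factor is needed when the features, or the parties, are few compared with the waiting time.

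\subsection{Our Contributions}

We show that it is not. The \emph{view} of an agent on a path is the span of all its inputs other than its predecessor's prediction. A \emph{chain} is a path whose agents have no other parents. The covered-path lower bounds of \cite{KRR,Rates} are all chains. A chain has at most $2^d$ different views, and at most $K$ if it records a conversation among $K$ parties.

We write $E_t=\MSE(f_t)-\MSE(f^\star)$ for the excess error of the $t$-th agent. Our upper bounds use the assumptions of \cite[Theorem~1]{Rates}:
\begin{equation}\label{eq:assume}
 f^\star=\sum_{\ell=1}^d w^\star_\ell x_\ell,\qquad
 \sum_\ell|w^\star_\ell|\le A^\star,\qquad
 \E[x_\ell^2]\le M_X^2\quad\text{for all }\ell.
\end{equation}
\Cref{tab:summary} compares the results.

\begin{table}[t]
\centering\small
\caption{Excess error at depth $D$ on an $M$-covered path.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
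\begin{tabular}{llcc}
\toprule
Result & Setting & Previous \cite{Rates} & This work\\
\midrule
Upper bound & chain, $d$ features & $O(M^2/D)$ & $O\bigl(\min\{M,2^{2^{O(d)}}\}\,M/D\bigr)$\\
Upper bound & any DAG, $K$ views & $O(M^2/D)$ & $O(K^4M^{2-2/K}/D)$\\
Features used for $\Omega(M^2/D)$ & chain & $M+1$ & $\lceil2\log_2M\rceil$\\
Features used for $\Omega(M^2/D)$ & any DAG & $M+1$ & $6$\\
Best coefficient of $M/D$ & chain, $d$ features & -- & $2^{2^{\Theta(d)}}$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Upper Bounds}

\begin{theorem}[Few features]\label{thm:features}
Under \eqref{eq:assume}, every $M$-covered chain of depth $D$ satisfies
\[
 E_D\le (A^\star M_X)^2\,\min\{M,C_d\}\,\frac MD,
 \qquad\text{where } C_d=\exp\bigl(O(d^9\,16^d)\bigr).
\]
For an $M$-covered path with $K$ different views in any DAG, the same bound holds with $C_d$ replaced by $\exp(O(d^5\,16^d\log^4(2dK)))$.
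\end{theorem}

The first term of the minimum recovers \cite[Theorem~1]{Rates}. The second makes the rate linear in $M$. The constant $C_d$ does not depend on the distribution, so the features may be arbitrarily close to collinear.

\begin{proof}[Proof Sketch]
Divide each residual by its squared norm. The resulting points form a walk on finitely many affine subspaces, and $1/E_t$ grows by the squared length of each step. Coverage forces the walk to move a constant distance in every block of $M$ agents. We show that this forces a constant sum of squared steps, however many steps are taken. To do so, we build a smooth bump function that changes only to second order in each step.
\end{proof}

Our second bound does not depend on $d$, and its constant is polynomial.

\begin{theorem}[Few views]\label{thm:views}
There is an absolute constant $C$ such that, under \eqref{eq:assume}, every $M$-covered path of depth $D$ with at most $K\ge2$ different views satisfies
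\[
 E_D\le C\,(A^\star M_X)^2\,K^4\,\frac{M^{2-2/K}}{D}.
\]
\end{theorem}

For example, a conversation among three parties has excess error $O(M^{4/3}/D)$.

\begin{proof}[Proof Sketch]
The walk cannot travel efficiently between two places that are both close to all $K$ subspaces. An efficient walk thus contains a shorter efficient walk that omits one of them. This can be repeated only $K-1$ times.
\end{proof}

\subsubsection{Lower Bounds}

Call an instance \emph{standard} if the features and label are centered and jointly Gaussian, $Y=f^\star$, and \eqref{eq:assume} holds with $A^\star=2$ and $M_X^2=2$.

\begin{theorem}[Logarithmically many features]\label{thm:log}
For all $d\ge4$, $M\ge10$, and $D\ge1$, some standard $M$-covered chain of depth $D$ with at most $d$ features has
\[
 E_D\ge\frac1{12000}\min\Bigl\{1,\ \min\{M,2^{d/2}\}\,\frac MD\Bigr\}.
\]
\end{theorem}

With \Cref{thm:features}, this shows that the worst-case error on chains is $\Theta(\min\{1,M/D\})$ for every fixed $d\ge4$. With $d=\lceil2\log_2M\rceil$, it gives the lower bound of \cite[Theorem~3]{Rates} from exponentially fewer features. For very large $M$, the coefficient of $M/D$ is larger still.

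\begin{theorem}[The constant is doubly exponential]\label{thm:double}
Fix integers $d\ge4$ and $q\ge1$, and let $N=2^{2^{\lfloor d/2\rfloor-2}}$. For all sufficiently large $M$, some standard $M$-covered chain of depth $D=qM$, with at most $d$ features and one feature per agent, has
\[
 E_D\ge\frac1{1200}\min\Bigl\{1,\ N\frac MD\Bigr\}.
\]
\end{theorem}

Taking $q=N$ shows that the best constant $C_d$ in \Cref{thm:features} is $2^{2^{\Theta(d)}}$. Finally, some restriction on the other parents of the path is necessary in \Cref{thm:features}.

\begin{theorem}[Six features in a general network]\label{thm:dag}
For all $M\ge50$ and $D\ge1$, some standard instance with six features has a DAG containing an $M$-covered path of depth $D$ with $E_D\ge\frac1{60000}\min\{1,M^2/D\}$.
\end{theorem}

We do not know whether the exponent in \Cref{thm:views} is optimal for $K\ge3$.

\subsection{Additional Related Work}

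\paragraph{Networked aggregation.}
The closest work is \cite{Rates}. That paper also proves geometric convergence for each fixed distribution, with a ratio that depends on the distribution. Our bounds are uniform over distributions. Logistic agents are studied in \cite{Class}, cyclic allocations in \cite{Pal}, and finite samples in \cite{Finite}. The paper \cite{Networks} studies the design of the network. It gives a three-feature $\Omega(1/D)$ lower bound for chains, which yields $\Omega(M/D)$ for $D\ge M$ when agents are repeated. It also represents a rescaled prediction as the label plus an orthogonal vector, a device we use in \Cref{sec:lower}.

\paragraph{Products of projections.}
Kirchheim, Kopeck\'a, and M\"uller \cite{KKM09,KKM11} studied a point that is repeatedly projected onto $K$ fixed subspaces of $\R^n$. They bounded its squared displacement by $c(K,n)$ times the sum of its squared steps. From their work we take the idea of using Whitney extension to build a potential whose gradient is tangent to every subspace. Their theorem does not apply here, because an agent also refits the coefficient of the incoming prediction, which makes the update nonlinear. Moving a point cheaply along a fine fan of lines is a standard idea in this area; see \cite{KM}.

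\paragraph{Other tools.}
Our scheduling lemma uses the $\varepsilon$-net argument \cite{HW} and is close in spirit to conflict-free coloring \cite{ELRS}. The repeated squaring behind \Cref{thm:double} is modeled on the lower bound for quantifier elimination of Davenport and Heintz \cite{DH}.

\section{Preliminaries}

All constants hidden in $O(\cdot)$ in the proofs are absolute.

\subsection{Model, Views, and MSE Benchmark}

Random variables carry the inner product $\ip UV=\E[UV]$, and $P_V$ is the orthogonal projection onto a subspace $V$. Let $H$ be the span of the features, so that $f^\star=P_HY$. Every agent predicts the projection of $Y$ onto the span of its inputs. By induction this span lies in $H$, so we may replace $Y$ by $f^\star$.

Consider a path $A_1\to\cdots\to A_D$ with views $V_1,\ldots,V_D\subseteq H$, and put $f_0=0$. Then
\begin{equation}\label{eq:protocol}
 f_t=P_{V_t+\R f_{t-1}}f^\star,\qquad E_t=\|f^\star-f_t\|^2.
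\end{equation}
In particular $E_t$ is non-increasing, and \eqref{eq:assume} gives $E_0=\|f^\star\|^2\le(A^\star M_X)^2$.

A \emph{flat} is a nonempty affine subspace $L$ of a Euclidean space. We write $\vec L$ for its direction space and $L^\perp$ for the orthogonal complement of $\vec L$. A vector field $\xi$ is \emph{tangent} to $L$ if $\xi(z)\in\vec L$ for all $z\in L$.

\subsection{Facts Used Later}

Wells' extension theorem (\cite{Wells}; see also \cite[Theorem~3.4]{ALM}) concerns an arbitrary set $X\subseteq\R^n$ and maps $h:X\to\R$ and $G:X\to\R^n$. Suppose that for all $z,z'\in X$,
\[
 h(z')\le h(z)+\tfrac12\ip{G(z)+G(z')}{z'-z}+\tfrac\Lambda4\|z-z'\|^2-\tfrac1{4\Lambda}\|G(z)-G(z')\|^2.
\]
Then some function on $\R^n$ with $\Lambda$-Lipschitz gradient has value $h$ and gradient $G$ on $X$. Taking $h=0$ and $\Lambda=5\Theta$ gives the form we need.

\begin{lemma}[Extension]\label{lem:wells}
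Suppose $\|G(z)-G(z')\|\le\Theta\|z-z'\|$ and $|\ip{G(z)}{z'-z}|\le\Theta\|z-z'\|^2$ for all $z,z'\in X$. Then some $\psi:\R^n\to\R$ with $5\Theta$-Lipschitz gradient has $\psi=0$ and $\nabla\psi=G$ on $X$.
\end{lemma}

\begin{lemma}[Counting sign patterns \cite{Dudley,Sauer}]\label{lem:vc}
As $h$ ranges over a vector space of dimension at most $k$ of real functions on a set of at most $F$ points, the set $\{h>0\}$ takes at most $(F+1)^k$ values.
\end{lemma}

\section{Improved Upper Bounds}

Both upper bounds come from the following geometric object.

\begin{definition}[Tangent walk]
A \emph{tangent walk} on flats $L_1,\ldots,L_m$ is a sequence of vertices $v_0,\ldots,v_m$ whose steps $\Delta_t=v_t-v_{t-1}$ satisfy
\[
 v_t\in L_t,\qquad \Delta_t\perp v_{t-1},\qquad \Delta_t\in L_t^\perp+\R v_{t-1}.
\]
Its \emph{displacement} is $\|v_m-v_0\|$, its \emph{length} is $\sum_t\|\Delta_t\|$, and its \emph{energy} is $\sum_t\|\Delta_t\|^2=\|v_m\|^2-\|v_0\|^2$.
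\end{definition}

Tangent walks are preserved by scaling, by rotation, and by passing to consecutive vertices.

\begin{lemma}[Residuals form a tangent walk]\label{lem:walk}
Assume $E_D>0$. Put $u_t=(f^\star-f_t)/E_t$ and $v_t=u_t-u_0$. Then $\ip{u_t}{f^\star}=1$, and for $t\ge1$ we have $u_t\perp V_t$ and
\[
 \|v_t-v_{t-1}\|^2=1/E_t-1/E_{t-1}.
\]
The points $v_t$ form a tangent walk in $U=H\cap(f^\star)^\perp$, and the flat $L_t$ depends only on the view $V_t$.
\end{lemma}

\begin{proof}
By \eqref{eq:protocol}, the residual $r_t=f^\star-f_t$ is orthogonal to $V_t$, $f_t$, and $f_{t-1}$. Hence $\ip{r_t}{f^\star}=\ip{r_t}{r_{t-1}}=E_t$. This gives $\ip{u_t}{f^\star}=1$ and $\ip{u_t}{u_{t-1}}=1/E_{t-1}=\|u_{t-1}\|^2$. So $\Delta_t=u_t-u_{t-1}$ is orthogonal to both $f^\star$ and $u_{t-1}$, and Pythagoras gives the formula for $\|\Delta_t\|^2$. Since $u_0$ is a multiple of $f^\star$, we also get $v_t=P_Uu_t$ and $\Delta_t\perp v_{t-1}$.

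Let $L_t=\{v\in U:u_0+v\perp V_t\}$. This flat contains $v_t$, and its normal space in $U$ is $P_UV_t$. By \eqref{eq:protocol}, $u_t\in V_t+\R u_{t-1}+\R f^\star$. Applying $P_U$ gives the last condition.
\end{proof}

\begin{lemma}[From displacement to error]\label{lem:reduce}
Consider an $M$-covered path with $E_D>0$, and let $\Gamma\ge1$. Suppose that
\[
 \|v_t-v_a\|^2\le\Gamma\,(1/E_t-1/E_a)
\]
whenever $a<t\le a+M$ and $V_t\notin\{V_{a+1},\ldots,V_{t-1}\}$. Then $E_D\le(A^\star M_X)^2\,\Gamma M/D$.
\end{lemma}

\begin{proof}
Put $B=A^\star M_X$ and fix a block $A_{a+1},\ldots,A_{a+M}$. Let $t(\ell)$ be the first index in the block whose view contains $x_\ell$. The hypothesis applies to $t(\ell)$, and $u_{t(\ell)}\perp x_\ell$. Therefore
\[
 1=\ip{u_a}{f^\star}=\sum_\ell w^\star_\ell\ip{u_a-u_{t(\ell)}}{x_\ell}
 \le B\sqrt{\Gamma\,(1/E_{a+M}-1/E_a)}.
\]
So each block increases $1/E_t$ by at least $1/(\Gamma B^2)$. Since $1/E_0\ge1/B^2$,
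\[
 \frac1{E_D}\ge\frac{1+\lfloor D/M\rfloor}{\Gamma B^2}\ge\frac{D}{M\Gamma B^2}.\qedhere
\]
\end{proof}

Cauchy--Schwarz allows $\Gamma=M$. The next two propositions improve on this. They are proved in \Cref{sec:dimension,sec:flats}.

\begin{proposition}[Bounded dimension]\label{prop:dimension}
A tangent walk in $\R^n$ on at most $K$ different flats, with displacement $s$ and energy $\cE$, satisfies $s^2\le\exp(O(n^5\,16^n\log^4(2nK)))\,\cE$.
\end{proposition}

\begin{proposition}[Few flats]\label{prop:flats}
A tangent walk with $m$ steps on at most $K$ different flats, with displacement $s$ and energy $\cE$, satisfies $s^2\le O(K^4\,m^{1-2/(K+1)})\,\cE$.
\end{proposition}

\begin{proof}[Proof of \Cref{thm:features,thm:views}]
We may assume $E_D>0$. For \Cref{thm:features}, apply \Cref{lem:reduce} with the smaller of $M$ and the constant of \Cref{prop:dimension}. Here $n\le d$, and $K\le2^d$ on a chain.

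For \Cref{thm:views}, take $a$ and $t$ as in \Cref{lem:reduce}. The walk $v_a,\ldots,v_{t-1}$ uses at most $K-1$ flats, and $\|v_t-v_a\|^2\le2\|v_{t-1}-v_a\|^2+2\|\Delta_t\|^2$. So \Cref{prop:flats} allows $\Gamma=O(K^4M^{1-2/K})$.
\end{proof}

\section{Walks in Bounded Dimension}\label{sec:dimension}

We first write each step as a smooth matrix field applied to a normal vector of the current flat. We then find a small ball on which this field is nondegenerate, and use a bump function to show that leaving the ball takes energy.

\subsection{Closed Families and the Bump Function}

For each flat $L\subseteq\R^n$, fix an orthonormal basis of $L^\perp$. The hyperplanes that contain $L$ and have these normals are the \emph{walls} of $L$. A family $\cF$ of flats is \emph{closed} if the following holds: whenever $L',L\in\cF$ and $\dim L'\le\dim L$, the intersection of $L'$ with any wall of $L$ is empty or belongs to $\cF$.

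\begin{lemma}[Closure]\label{lem:closure}
Any $K$ flats in $\R^n$ belong to a closed family of at most $(2nK)^{2^n}$ flats.
\end{lemma}

\begin{proof}
For $k=n,n-1,\ldots,1$, add all required intersections with $\dim L'=k$. The new flats have dimension $k-1$, so no earlier value of $k$ needs to be revisited. A family of size $F$ grows to size at most $F+nF^2\le2nF^2$. Thus $2nF$ is at most squared each time.
\end{proof}

\begin{lemma}[Bump function]\label{lem:bump}
Let $\cF$ be a closed family of at most $F\ge2$ flats in $\R^n$, and let $0<\alpha\le1$. Let $Q(z)$ be a field of symmetric matrices on the closed unit ball that is $1$-Lipschitz and bounded by $1$ in operator norm. Suppose that
\[
 \ip\nu{Q(z)\nu}\ge\alpha\|\nu\|^2\qquad(L\in\cF,\ z\in L,\ \|z\|\le1,\ \nu\in L^\perp).
\]
Then there is $\Phi:\R^n\to\R$, with $\Phi(0)=1$ and $\Phi(z)=0$ for $\|z\|\ge1$, such that $\xi=Q\nabla\Phi$ is tangent to every flat of $\cF$. Here $\xi=0$ outside the ball. Both $\nabla\Phi$ and $\xi$ have Lipschitz constant at most $(2/\alpha)^{O(n^5\log^3F)}$.
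\end{lemma}

We prove this lemma in the next subsection. We first deduce the proposition from it.

\begin{proof}[Proof of \Cref{prop:dimension}]
Scale so that $s=10$. Put $F=(2nK)^{2^n}$, $\beta=1/(40F)$, and $\rho=\beta/8$. We may assume $\cE\le\rho^2/4$, since otherwise the claim holds. Let $R=\|v_0\|$. Then $\|v_m\|\le R+1$, so $R\ge4$. Rotate so that $v_0=(R,0,\ldots,0)$.

\emph{Coordinates.} The radius $R$ can be arbitrarily large, so we stretch the radial direction. Let $T=\operatorname{diag}(R,1,\ldots,1)$, and write $z=T(v-v_0)=(\zeta,y)\in\R\times\R^{n-1}$. With $g=1+\zeta/R^2$, we have $v=(Rg,y)$. Define
\[
 Q(z)=R^{-2}\,T(\|v\|^2I-vv^\top)T
 =\begin{pmatrix}\|y\|^2&-gy^\top\\-gy&g^2I+(\|y\|^2I-yy^\top)/R^2\end{pmatrix}.
\]
On the ball $\|z\|\le1$ we have $15/16\le g\le17/16$, and the norm and Lipschitz constant of $Q$ are $O(1)$. For $\nu=(\nu_1,\nu')$,
\begin{equation}\label{eq:coercive}
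 \ip\nu{Q(z)\nu}\ge\|g\nu'-\nu_1y\|^2.
\end{equation}

Let $z_t=T(v_t-v_0)$. The step $\Delta_t$ is the projection onto $v_{t-1}^\perp$ of a vector in $L_t^\perp$, and $T^{-1}$ carries $L_t^\perp$ to the normal space of $T(L_t-v_0)$. From now on $L_t$ denotes this image. We obtain
\begin{equation}\label{eq:step}
 z_t-z_{t-1}=Q(z_{t-1})\nu_t\qquad\text{for some }\nu_t\in L_t^\perp.
\end{equation}
If $z_t-z_{t-1}=(\omega,w)$, then $\Delta_t\perp v_{t-1}$ reads $g\omega+\ip yw=0$ at $z_{t-1}$. Hence
\begin{equation}\label{eq:size}
 \|z_t-z_{t-1}\|\le2\|w\|\le2\|\Delta_t\|\le\rho\qquad\text{whenever }\|z_{t-1}\|\le1.
\end{equation}
Let $\cF$ be a closed family of at most $F$ flats that contains every $L_t$, as given by \Cref{lem:closure}.

\emph{Singular points.} Call $z\in L$ \emph{singular for $L$} if $\|z\|\le1$ and some unit $\nu\in L^\perp$ has $\|g\nu'-\nu_1y\|\le\beta$. Such a $\nu$ has $|\nu_1|\ge1/2$, because otherwise $g\|\nu'\|-|\nu_1|>1/4$.

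Let $z$ and $\tilde z$ be singular for the same flat, and write $z-\tilde z=(\omega,w)$. From $\nu_1\omega+\ip{\nu'}w=0$ we get $\|z-\tilde z\|\le2\|w\|$ and
\[
 |g\omega+\ip yw|=|\ip{\nu_1y-g\nu'}w|/|\nu_1|\le2\beta\|w\|.
\]
The same bound holds with $g$ and $y$ evaluated at $\tilde z$. Subtracting gives $\omega^2/R^2+\|w\|^2\le4\beta\|w\|$. So the singular set of each flat has diameter at most $8\beta$.

\emph{A good ball.} The real numbers within $\beta$ of the norm of a singular point are covered by $F$ intervals of length $10\beta$, whose total length is $1/4$. Choose $r\in[0,1/2]$ outside them. We have $z_0=0$ and $\|z_m\|\ge10$. Let $p$ be the first $z_t$ of norm at least $r$. By \eqref{eq:size}, $\|p\|\le r+\rho$.

The closed ball $\mathcal B$ of radius $2\rho$ about $p$ lies in the unit ball and contains no singular point. For unit $\nu$, the map $z\mapsto g\nu'-\nu_1y$ is $1$-Lipschitz, and $\mathcal B$ has diameter $\beta/2$. So for every $L\in\cF$ that meets $\mathcal B$, \eqref{eq:coercive} gives
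\begin{equation}\label{eq:good}
 \ip\nu{Q(z)\nu}\ge\tfrac14\beta^2\|\nu\|^2\qquad(z\in\mathcal B,\ \nu\in L^\perp).
\end{equation}

\emph{Leaving the ball.} Translate and dilate the ball of radius $\rho$ about $p$ to the unit ball, divide $Q$ by an absolute constant, and apply \Cref{lem:bump} with $\alpha=\Omega(F^{-2})$. In the coordinates $z$, this gives $\Phi$ with $\Phi(p)=1$ that vanishes at distance $\rho$ or more from $p$. The field $\xi=Q\nabla\Phi$ is tangent to all flats of $\cF$. Both $\nabla\Phi$ and $\xi$ are $\Lambda$-Lipschitz, where $\Lambda=\exp(O(n^5\log^4F))$.

Follow the walk from $p$ until its distance from $p$ is first at least $\rho$. By \eqref{eq:size}, these vertices lie in $\mathcal B$. For each of these steps, \eqref{eq:step} and \eqref{eq:good} give $\|\nu_t\|\le4\beta^{-2}\|z_t-z_{t-1}\|$. Since $Q$ is symmetric and $\xi(z_t)\perp\nu_t$,
\[
 |\ip{\nabla\Phi(z_{t-1})}{z_t-z_{t-1}}|
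 =|\ip{\xi(z_{t-1})-\xi(z_t)}{\nu_t}|
 \le4\Lambda\beta^{-2}\|z_t-z_{t-1}\|^2.
\]
By Taylor's theorem and \eqref{eq:size}, the step changes $\Phi$ by $O(\Lambda F^2\|\Delta_t\|^2)$. The total change is $1$, so $1=O(\Lambda F^2\cE)$. Substituting $\log F=2^n\log(2nK)$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bump}}

We start with an ordinary bump function and correct its gradient on the flats in order of increasing dimension. A set $Z$ records the points already handled. Let $Z_0=\{0\}\cup\{z:\|z\|\ge1\}$. A \emph{$k$-state} is a pair $(\Phi,Z)$ with the following properties, where $\xi=Q\nabla\Phi$.
\begin{enumerate}
\item[(a)] $Z\supseteq Z_0$, $\Phi(0)=1$, $\Phi(z)=0$ for $\|z\|\ge1$, and $\nabla\Phi=0$ on $Z_0$.
\item[(b)] Every flat of $\cF$ of dimension less than $k$ lies in $Z$, and $\xi$ is tangent to it.
\item[(c)] Every $z\in Z\setminus Z_0$ lies on some $L\in\cF$ with $\dim L\le k$ and $\xi(z)\in\vec L$.
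\end{enumerate}
The state has \emph{constant} $\Lambda$ if $\nabla\Phi$ is $\Lambda$-Lipschitz. In that case $\|\nabla\Phi\|\le\Lambda$, so $\xi$ is $2\Lambda$-Lipschitz on the unit ball. It vanishes on the unit sphere and outside it, so it is $2\Lambda$-Lipschitz on $\R^n$.

The next lemma is where closedness is used.

\begin{lemma}[Small defect near $Z$]\label{lem:defect}
In a $k$-state with constant $\Lambda$, every $k$-dimensional $L\in\cF$ and every $z\in L$ satisfy $\|P_{L^\perp}\xi(z)\|\le4\Lambda\dist(z,Z)$.
\end{lemma}

\begin{proof}
Since $\xi$ is $2\Lambda$-Lipschitz, it suffices to show $\|P_{L^\perp}\xi(z')\|\le2\Lambda\|z'-z\|$ for each $z'\in Z$. This is clear on $Z_0$. Otherwise, let $L'$ be a flat given by (c) for $z'$.

Let $\nu$ be the unit normal of a wall of $L$, and let $a$ be its projection onto the direction space of $L'$. Then $\ip\nu{\xi(z')}=\ip a{\xi(z')}$. If $a\ne0$, the point
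\[
 z''=z'-\ip\nu{z'-z}\,a/\|a\|^2
\]
lies in the intersection of $L'$ with the wall. This intersection belongs to $\cF$ and has dimension less than $k$. Its direction space is orthogonal to $a$, so (b) gives $\ip a{\xi(z'')}=0$. Hence
\[
 |\ip\nu{\xi(z')}|\le2\Lambda\|a\|\,\|z'-z''\|=2\Lambda|\ip\nu{z'-z}|.
\]
If $a=0$, the left side vanishes and the final bound still holds. Square and sum over the walls.
\end{proof}

Correcting one flat at a time would lose a constant factor per flat. We instead correct pieces of many flats at once. Given a family $\cG$ of flats, call a set $W$ disjoint from $Z$ \emph{separated over $Z$} if each $z\in W$ can be assigned a flat $L(z)\in\cG$ through $z$ so that
\[
 \|z-z'\|\ge\dist(z,Z)\qquad\text{for all }z,z'\in W\text{ with }L(z)\ne L(z').
\]

\begin{lemma}[One correction]\label{lem:round}
Let $(\Phi,Z)$ be a $k$-state with constant $\Lambda$. Let $W$ be separated over $Z$ with respect to the $k$-dimensional flats of $\cF$. Then there is a $k$-state $(\Phi+\psi,Z\cup W)$ with constant $41\Lambda/\alpha^2$.
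\end{lemma}

\begin{proof}
Set $G=0$ on $Z$. For $z\in W$, let $P$ be the projection onto $L(z)^\perp$, and let $G(z)\in L(z)^\perp$ solve
\[
 PQ(z)G(z)=-P\xi(z).
\]
On $L(z)^\perp$, the map $PQ(z)$ has an inverse of norm at most $1/\alpha$. So \Cref{lem:defect} gives $\|G(z)\|\le4\Lambda\dist(z,Z)/\alpha\le4\Lambda/\alpha$.

We check the hypotheses of \Cref{lem:wells} on $Z\cup W$ with $\Theta=8\Lambda/\alpha^2$. If $z,z'\in W$ are assigned the same flat, then $\ip{G(z)}{z'-z}=0$, and
\[
 PQ(z)(G(z)-G(z'))=-P(\xi(z)-\xi(z'))-P(Q(z)-Q(z'))G(z').
\]
Thus $\|G(z)-G(z')\|\le6\Lambda\alpha^{-2}\|z-z'\|$. For every other pair, both $\dist(z,Z)$ and $\dist(z',Z)$ are at most $\|z-z'\|$. Then both $\|G(z)\|$ and $\|G(z')\|$ are at most $\Theta\|z-z'\|/2$, which again suffices.

Let $\psi$ be the resulting extension. Adding it changes no value or gradient on $Z$, and it establishes (c) on $W$.
\end{proof}

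Only polylogarithmically many corrections are needed. The proof of the following lemma is in Appendix~\ref{app:schedule}.

\begin{lemma}[Schedule]\label{lem:schedule}
Let $\cG$ be a family of at most $F\ge2$ flats in $\R^n$, and let $Z$ be a nonempty closed set. Then $\bigcup\cG\setminus Z$ can be partitioned into $O(n^4\log^3F)$ sets $W_1,W_2,\ldots$ such that each $W_i$ is separated over $Z\cup W_1\cup\cdots\cup W_{i-1}$.
\end{lemma}

\begin{proof}[Proof of \Cref{lem:bump}]
The function $\max\{0,1-\|z\|^2\}^2$ and the set $Z_0$ form a $0$-state with constant $8$. Suppose we have a $k$-state in which $Z$ is the union of $Z_0$ and the flats of dimension less than $k$. Apply \Cref{lem:schedule} to the $k$-dimensional flats, and apply \Cref{lem:round} to each of the resulting sets. Now $Z$ contains all $k$-dimensional flats, so $\xi$ is tangent to them by \Cref{lem:defect}. We have reached a $(k+1)$-state.

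Doing this for $k=0,\ldots,n$ takes $O(n^5\log^3F)$ corrections, and each multiplies the constant by $41/\alpha^2$.
\end{proof}

\section{Walks on Few Flats}\label{sec:flats}

We now prove \Cref{prop:flats}. The first lemma says that a walk between two places that are close to every flat must be long.

\begin{lemma}[Two anchors]\label{lem:anchors}
There is an absolute constant $C_1\ge100$ with the following property. Consider a tangent walk with energy $\cE$ and length $\ell$, and two of its vertices $p,q$ at distance $\sigma>0$. Let $\cE/\sigma\le\eta\le\sigma/100$. Suppose each flat of the walk contains a vertex within $\eta$ of $p$ and a vertex within $\eta$ of $q$. Then $\sigma^2\le C_1\eta\ell$.
\end{lemma}

\begin{proof}
Scale so that $\sigma=1$. The squared norms of any two vertices differ by at most $\cE\le\eta$, and every step has length at most $1/10$. For vertices $v$ and $x$, define
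\[
 \pi_x(v)=\ip v{v-x}=\tfrac12\|v-x\|^2+\tfrac12(\|v\|^2-\|x\|^2).
\]
Put $S=\pi_p+\pi_q$ and $r(v)^2=\|v-p\|^2+\|v-q\|^2\ge1/2$. Then $S(v)\ge r(v)^2/2-\eta\ge r(v)^2/4$. The potential $\Psi=\pi_p/S$ has $\Psi(p)=0$ and $\Psi(q)=1$.

Consider a step $\Delta=w-v$ onto a flat $L$, and write $\Delta=\nu+bv$ with $\nu\in L^\perp$. Since $\Delta\perp v$, we have $\pi_x(w)-\pi_x(v)=\ip\Delta{w-x}$. Therefore
\[
 \Psi(w)-\Psi(v)=\frac{J(p,q)}{S(v)S(w)},\qquad
 J(x,y):=\ip\Delta{w-x}\,\pi_y(v)-\ip\Delta{w-y}\,\pi_x(v).
\]
For $x\in L$ we have $\ip\Delta{w-x}=b\ip v{w-x}=b\,\pi_x(v)$. So $J(p',q')=0$ for the vertices $p',q'\in L$ near $p$ and $q$.

Now replace $(p',q')$ by $(p,q)$, and write $r=r(v)$. Each inner product in $J$ is $O(r\|\Delta\|)$ and changes by at most $\eta\|\Delta\|$. Each factor $\pi$ is $O(r^2)$ and changes by $O(\eta r)$. Hence $J(p,q)=O(\eta r^2\|\Delta\|)$, and the step changes $\Psi$ by $O(\eta\|\Delta\|)$. Summing over the steps between $p$ and $q$ gives $1=O(\eta\ell)$.
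\end{proof}

We track length and energy together. Fix $\kappa>0$, and define the \emph{cost} of a walk as $\sum_t(\kappa+\|\Delta_t\|^2/\kappa)$. A walk of cost $c$ has length at most $c$ and energy at most $\kappa c$.

\begin{lemma}[Dropping a flat]\label{lem:drop}
Let $0<\theta\le1/10$, $\lambda\ge1$, and $k\ge2$, and put $B=2C_1\lambda/\theta^2$. Suppose a tangent walk on at most $k$ different flats has displacement $s\ge\kappa B^2$ and cost at most $\lambda s$. Then it has a sub-walk on at most $k-1$ different flats with displacement $s'\ge s/B$ and cost at most $(1+10\theta)\lambda s'$.
\end{lemma}

\begin{proof}
Put $\eta=2s/B=\theta^2s/(C_1\lambda)$. The hypotheses give
\[
 \eta\le\theta s/100,\qquad \kappa\lambda\le\theta^2\eta/4.
\]
Cut the walk into \emph{stages}. Each stage ends at the first vertex farther than $\eta$ from the stage's initial vertex. A remainder of displacement at most $\eta$ may be left over. Call a stage \emph{full} if its steps other than the last use $k$ different flats.

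Suppose there is a full stage. Let $p$ and $q$ be the initial vertices of the first and last full stages. We claim that $\sigma=\|p-q\|\le\theta s$. Otherwise $\cE/\sigma\le\kappa\lambda/\theta\le\eta\le\sigma/100$, and \Cref{lem:anchors} gives $\sigma^2\le C_1\eta\lambda s=\theta^2s^2$, a contradiction. The last full stage itself has displacement at most $\eta+\sqrt{\kappa\lambda s}\le\theta s$.

Whether or not a full stage exists, the triangle inequality now shows that the displacements of the non-full stages sum to at least $(1-3\theta)s$. One of them therefore has displacement $s''>\eta$ and cost at most $\lambda s''/(1-3\theta)\le2\lambda s''$. Its last step has length at most $\sqrt{2\kappa\lambda s''}\le\theta s''$. Deleting that step leaves a walk on at most $k-1$ flats with displacement $s'\ge(1-\theta)s''\ge s/B$. Its cost is at most $\lambda s'/(1-4\theta)\le(1+10\theta)\lambda s'$.
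\end{proof}

\begin{proof}[Proof of \Cref{prop:flats}]
Assume $s>0$. Take $\kappa=\sqrt{\cE/m}$, so that the cost is $\lambda_0s$ with $\lambda_0=2\sqrt{m\cE}/s\ge1$. Put $\theta=1/(10K)$ and $B_0=6C_1\lambda_0/\theta^2$.

Suppose $s\ge\kappa B_0^K$, and apply \Cref{lem:drop} $K-1$ times. This is possible because, after $j$ applications, the displacement is at least $\kappa B_0^{K-j}$ and we may take $\lambda=(1+1/K)^j\lambda_0\le3\lambda_0$. We end with a walk on one flat $L$, with displacement $s'\ge\kappa B_0$ and energy at most $3\kappa\lambda_0s'$.

Every step of this walk after the first lies in $\vec L\cap v_{t-1}^\perp$ and also in its orthogonal complement, so it is zero. Thus $(s')^2\le3\kappa\lambda_0s'$, which contradicts $B_0>3\lambda_0$. Hence $s<\kappa B_0^K$, that is,
\[
 s^{K+1}<(1200\,C_1K^2)^K\,m^{(K-1)/2}\,\cE^{(K+1)/2}.
\]
Raising both sides to the power $2/(K+1)$ proves the claim.
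\end{proof}

\section{Lower Bounds with Few Features}\label{sec:lower}

All three constructions move the noise in the prediction back and forth along a fan of lines. They differ only in how they produce the fan.

\subsection{The Fan}

Let $Y,Z_1,Z_2,\ldots$ be independent standard Gaussians. Every instance has the two features
\[
 X_\star=Y+Z_2,\qquad X_0=Z_2,
\]
so $Y=X_\star-X_0$. The remaining, \emph{extra}, features are linear combinations of these Gaussians with variance at most $2$. Thus every instance is standard.

A \emph{noise} is a linear combination of the $Z_i$. Suppose an agent's inputs are, up to nonzero factors, $Y+z$, some noises $y_i$, and some variables $Y+z_i'$, where $z$ and the $z_i'$ are noises. Let $V$ be the span of all $y_i$ and $z_i'-z$, and put $z^+=z-P_Vz$. The input span is the orthogonal sum of $V$ and $\R(Y+z^+)$, and $Y\perp V$. So the agent's prediction and error are
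\begin{equation}\label{eq:noise}
 \frac{Y+z^+}{1+\|z^+\|^2}\qquad\text{and}\qquad\frac{\|z^+\|^2}{1+\|z^+\|^2}.
\end{equation}
We say that the agent turns noise $z$ into noise $z^+$.

Let $\Pi$ be the plane spanned by $Z_1$ and $Z_2$. Given $N\ge2$ and $\delta>0$, the \emph{fan} consists of the lines $L_j=\R(Z_1+j\delta Z_2)$ for $0\le j<N$.

\begin{definition}[Gadget]
A \emph{gadget} for the fan specifies, for each small $\varepsilon>0$, extra features and $N$ \emph{segments} of path agents that between them see all extra features. For each $z\in\Pi$, if the noise entering segment $j$ tends to $z$ as $\varepsilon\to0$, then the noise leaving it must tend to $P_{L_j}z$.
\end{definition}

\begin{lemma}[A fan slows aggregation]\label{lem:fan}
Fix integers $N\ge2$ and $p\ge1$. Put $\rho^2=\min\{1/4,(N-1)/(20p)\}$ and $\delta=\rho/(N-1)$. For every gadget for this fan, there is $\varepsilon>0$ with the following property. Let $w\ge1$ bound the number of agents in each segment for this $\varepsilon$. If $\lfloor M/2\rfloor\ge(2N+1)w$ and $\lceil3D/M\rceil=p$, then the gadget yields an $M$-covered path of depth $D$ with
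\[
 E_D\ge\frac1{1200}\min\Bigl\{1,\ N\frac MD\Bigr\}.
\]
\end{lemma}

\begin{proof}
We first choose the order of the segments in an ideal run, where segment $j$ acts exactly as $P_{L_j}$. Let $\phi_j=\arctan(j\delta)$, and let $s$ denote the current norm of the noise.

The first agent sees $X_\star$ and has noise $Z_2$. It is followed by $p$ passes. A pass runs segments $N-1,\ldots,0$, then an agent that sees $X_0$, and then segments $1,\ldots,N-2$. We make one insertion during the descent. After the first segment $j$ that leaves $s\ge\sin\phi_j$, we insert an agent that sees $X_\star$ and then repeat segment $j$. Such a $j$ exists because $\phi_0=0$. Every pass sees all features.

The very first segment gives $s=\sin\phi_{N-1}=\rho/\sqrt{1+\rho^2}\le1/2$, and $s$ never increases. A move between adjacent lines removes at most a $\delta^2$ fraction of $s^2$. The agent that sees $X_0$ receives a noise on $L_0$ and changes nothing.

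At an insertion, the noise is $z=s(\cos\phi_j\,Z_1+\sin\phi_j\,Z_2)$, and $0\le s-\sin\phi_j\le\delta$. Indeed, $s=\sin\phi_j$ if $j=N-1$, and otherwise $s<\sin\phi_{j+1}$. The inserted agent removes the component of $z$ along $Z_2-z$. As a fraction of $s^2$, the loss is
\[
 \frac{\ip z{Z_2-z}^2}{s^2\|Z_2-z\|^2}=\frac{(s-\sin\phi_j)^2}{\|Z_2-z\|^2}\le4\delta^2.
\]
Returning to $L_j$ removes the same fraction and leaves a positive multiple of $z$.

After the very first segment, the fractions lost in one pass therefore sum to at most
\[
 (2N+6)\delta^2\le\frac{10\rho^2}{N-1}\le\frac1{2p}.
\]
So at the end $s^2\ge\frac12\rho^2/(1+\rho^2)\ge\frac25\rho^2$. By \eqref{eq:noise}, the error is at least $\frac8{25}\rho^2\ge\frac1{125}\min\{1,N/p\}$.

Now keep this finite order and use the real segments. The updates for $X_0$ and $X_\star$ are continuous at every $z\ne Z_2$. So the final noise tends to the ideal one as $\varepsilon\to0$. Fix $\varepsilon$ for which the final error is at least $\frac1{200}\min\{1,N/p\}$.

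Pad each pass to $\lfloor M/2\rfloor$ agents by repeating the view of its last agent, which changes no prediction. Any $M$ consecutive agents then contain a whole pass. There are at least $pM/3\ge D$ agents, and we keep the first $D$. The bound follows because the error is non-increasing, and either $p=1$ or $p\le6D/M$.
\end{proof}

\subsection{Logarithmically Many Features}

Here an agent selects a line of the fan through the binary digits of its index.

\begin{proof}[Proof of \Cref{thm:log}]
Let $N=2^k$ be the largest power of two that is at most $\min\{M/5,2^{d/2-1}\}$. Then $N\ge2$, $N\ge\min\{M,2^{d/2}\}/10$, and $\lfloor M/2\rfloor\ge2N+1$. By \Cref{lem:fan}, it suffices to give, for any $\delta>0$, a gadget with $2k\le d-2$ extra features and one agent per segment.

Define a surjection $\pi:\R^{k+1}\to\Pi$ by
\[
 \pi(a,b_0,\ldots,b_{k-1})=aZ_1+\delta\Bigl(\sum_i2^ib_i\Bigr)Z_2.
\]
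Let $\chi$ be a linear map from $\R^{k+1}$ to the noises orthogonal to $\Pi$ that is injective on $\ker\pi$ and zero on a complement of $\ker\pi$. For $\varepsilon>0$, the map $\pi+\varepsilon\chi$ is an isomorphism onto $W=\Pi\oplus\operatorname{im}\chi$. The extra features are unit normals, within $W$, of the images of the $2k$ hyperplanes $\{b_i=0\}$ and $\{b_i=a\}$.

Let $j=\sum_i2^ij_i$ in binary. The agent of segment $j$ sees the $k$ normals that correspond to $\{b_i=j_ia\}$. On $W$, it projects onto the intersection of the images of these hyperplanes. That intersection is a line spanned by $Z_1+j\delta Z_2+\varepsilon\chi(1,j_0,\ldots,j_{k-1})$, which tends to $L_j$. Since projections are contractions, this is a gadget.
\end{proof}

\subsection{The Doubly Exponential Constant}

Long segments can do much more. Call a finite family of subspaces of a finite-dimensional space $W$ \emph{$h$-realizable} if the following holds for every inner product on $W$ and every $\varepsilon>0$. There are a Euclidean space $W'$ containing $W$ isometrically and $h$ linear hyperplanes of $W'$ such that, for each $L$ in the family, some product $T_L$ of projections onto these hyperplanes satisfies
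\[
 \|T_Lx-P_Lx\|\le\varepsilon\|x\|\qquad(x\in W).
\]

\begin{lemma}[Operations on realizable families]\label{lem:realize}
Adding a linear hyperplane of $W$ to an $h$-realizable family gives an $(h+1)$-realizable family. Adding the intersection of two members keeps the family $h$-realizable. So does replacing all members by their images under a linear surjection $\pi:W\to\overline W$.
\end{lemma}

\begin{proof}
For the first claim, use the hyperplane of $W'$ with the same normal. For the second, $(P_LP_{L'})^m$ tends to $P_{L\cap L'}$ by von Neumann's alternating projection theorem. All our maps are contractions, and $P_L,P_{L'}$ preserve $W$. So $(T_LT_{L'})^m$ differs from $(P_LP_{L'})^m$ by at most $2m\varepsilon$ on $W$. Choose $m$ first and then $\varepsilon$.

For the third, fix an inner product on $\overline W$ and identify $W$ with an orthogonal sum $\overline W\oplus\ker\pi$. For $\tau>0$, let $S_\tau$ multiply the second summand by $\tau$. The definition covers every inner product, so the family of all $S_\tau L$ is also $h$-realizable. Write $L$ as the direct sum of $L\cap\ker\pi$ and the graph of a linear map $\varphi:\pi L\to\ker\pi$. Applying $S_\tau$ replaces $\varphi$ by $\tau\varphi$. Hence $S_\tau L$ tends to $\pi L\oplus(L\cap\ker\pi)$ as $\tau\to0$. On $\overline W$, the projection onto this limit is $P_{\pi L}$. Choose $\tau$ first and then $\varepsilon$.
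\end{proof}

\begin{proof}[Proof of \Cref{thm:double}]
Let $k=\lfloor d/2\rfloor-2$ and $N_i=2^{2^i}$. Let $W_i$ be the space with coordinates $(a,s_i,b_{i+1},s_{i+1},\ldots,b_k,s_k)$. We show by induction on $i$ that the hyperplanes $\{s_i=ja\}$ of $W_i$, for $0\le j<N_i$, form a $(2i+2)$-realizable family. For $i=0$ there are only two of them.

For the step, add the two hyperplanes $\{s_i=b_{i+1}\}$ and $\{s_i=s_{i+1}-N_ib_{i+1}\}$. Intersect each of them with each $\{s_i=ja\}$, and project out $s_i$. This gives
\[
 \{b_{i+1}=ja\}\quad\text{and}\quad\{s_{i+1}-N_ib_{i+1}=j'a\}\qquad(0\le j,j'<N_i).
\]
Intersect these in pairs and project out $b_{i+1}$. This gives all hyperplanes $\{s_{i+1}=(N_ij+j')a\}$ of $W_{i+1}$. Since $N_{i+1}=N_i^2$, \Cref{lem:realize} completes the induction.

Take $p=3q$ and $N=N_k$ in \Cref{lem:fan}, and identify $W_k$ with $\Pi$ by $(a,s_k)\mapsto aZ_1+\delta s_kZ_2$. Our family becomes the fan. Identify $W'$ with a space of noises containing $\Pi$, and use the unit normals of the $2k+2$ hyperplanes as extra features, discarding any that are unused. Each product $T_{L_j}$ is a segment of single-feature agents. This is a gadget with at most $d-2$ extra features. The value of $\varepsilon$ in \Cref{lem:fan}, and hence $w$, depends only on $d$ and $q$. So that lemma applies for all large $M$.
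\end{proof}

\subsection{Six Features in a General Network}

In a general DAG, agents off the path can compute the fan. We mask the features they need, so that the path can see those features without benefit.

\begin{proof}[Proof of \Cref{thm:dag}]
Let $N=\lfloor M/25\rfloor$. Then $N\ge2$, $N\ge M/50$, and $\lfloor M/2\rfloor\ge5(2N+1)$. By \Cref{lem:fan}, it suffices to give a gadget with four extra features and five agents per segment. Put $c=\sqrt{2/3}\,Z_1+\sqrt{1/3}\,Z_2$. For $\varepsilon\le1/2$, the extra features are
\[
 Z_4,\qquad Z_4+\varepsilon Z_1,\qquad Z_4+\varepsilon c,\qquad Z_3+\varepsilon(Y+Z_1+Z_2).
\]

Off the path, an agent that sees only the last feature has noise $Z_3/\varepsilon+a$, where $a=Z_1+Z_2$. A later agent can remove from $a$ its component along $Z_2$ by seeing $X_0$. It can remove the component along $Z_1$ or $c$ by seeing $Z_4$ together with the matching feature. In this way we reach $a=Z_1$ and $a=Z_2$. Removing $c$ and then $Z_2$ multiplies $Z_1$ by $1/3$. Removing $c$ and then $Z_1$ multiplies $Z_2$ by $2/3$. So for any $i,i'\ge0$, we can build agents with noises
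\[
 Z_3/\varepsilon+3^{-i}Z_1\qquad\text{and}\qquad Z_3/\varepsilon+(2/3)^{i'}Z_2.
\]
The difference of these noises is parallel to $Z_2-3^{-i}(3/2)^{i'}Z_1$. Since $\log(3/2)/\log3$ is irrational, we can choose $i$ and $i'$ so that $3^{-i}(3/2)^{i'}$ is within $\varepsilon$ of $j\delta$.

Segment $j$ begins with four agents that see one extra feature each. By the rule preceding \eqref{eq:noise}, each removes a direction that tends to $Z_3$ or $Z_4$. In the limit they leave a noise in $\Pi$ unchanged. The fifth agent sees no raw feature and has the two agents above as additional parents. It removes two directions, which tend to those of $Z_3$ and $Z_2-j\delta Z_1$. In the limit it acts on $\Pi$ as $P_{L_j}$.
\end{proof}

\section{Classification}

Suppose the features are centered and jointly Gaussian, and a binary label has conditional mean $1/(1+e^{-G})$, where $G$ is linear in the features and has variance at most $B$. The Gaussian transfer theorem of \cite{Rates} compares the logit-passing network with the least-squares network for the label $G$. It states that the excess cross-entropy of agent $A_t$ lies between $\kappa_BE_t$ and $E_t/8$, where $\kappa_B>0$ depends only on $B$. Hence all five of our theorems hold for such classification instances, up to these factors. We have not proved the upper bounds for other classification instances.

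\appendix

\section{Omitted Proof}\label{app:schedule}

\begin{proof}[Proof of \Cref{lem:schedule}]
The \emph{trace} of an open ball is the set of flats of $\cG$ that meet it. A ball with center $z$ and radius $r$ has trace $\{L:r^2-\dist(z,L)^2>0\}$. The function $\dist(z,L)^2$ is a quadratic polynomial in $z$ whose coefficients depend on $L$. So the functions $L\mapsto r^2-\dist(z,L)^2$ lie in a space of dimension at most $(n+2)^2$. By \Cref{lem:vc}, there are at most $\tau=(F+1)^{(n+2)^2}$ traces. Put $m=\lceil\log_2(2F\tau)\rceil=O(n^2\log F)$.

We first build families $\cG=\cG_0\supseteq\cG_1\supseteq\cdots\supseteq\cG_q=\emptyset$, with $q=O(\log F)$, such that an open ball that misses every flat of $\cG_{i+1}$ meets fewer than $m$ flats of $\cG_i$. If $|\cG_i|<m$, take $\cG_{i+1}=\emptyset$. Otherwise choose a uniformly random subfamily of size $\lceil|\cG_i|/2\rceil$. It avoids $m$ given flats with probability at most $2^{-m}$. Since $\tau2^{-m}<1$, some choice works for all traces.

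We handle the families in the order $i=q-1,\ldots,0$. Fix $i$, and let $Z'=Z\cup\bigcup\cG_{i+1}$, which is closed. For each $z\in\bigcup\cG_i\setminus Z'$, pick $L(z)\in\cG_i$ through $z$. Let $\mathcal C(z)$ be the set of flats of $\cG_i$ that meet the open ball about $z$ of radius $\dist(z,Z')$. Then $L(z)\in\mathcal C(z)$ and $|\mathcal C(z)|<m$.

Draw $3m^2$ independent subfamilies $\mathcal S_j\subseteq\cG_i$, each containing every flat independently with probability $1/m$. For fixed $z$ and $j$,
\[
 \Pr\bigl[\mathcal S_j\cap\mathcal C(z)=\{L(z)\}\bigr]\ge\frac1m\Bigl(1-\frac1m\Bigr)^{m-1}\ge\frac1{3m}.
\]
So this event fails for all $j$ with probability at most $e^{-m}$. The pair $(\mathcal C(z),L(z))$ takes at most $F\tau$ values, and $F\tau e^{-m}<1$. We can therefore fix the subfamilies so that every $z$ has a successful index. Color $z$ by the first such index.

Suppose $z$ and $z'$ both have color $j$, and $L(z)\ne L(z')$. Then $L(z')\in\mathcal S_j$, so $L(z')\notin\mathcal C(z)$. Hence $\|z-z'\|\ge\dist(z,Z')$. Thus each color class is separated over $Z'$. It remains separated when the earlier classes are added to $Z'$, since this only decreases distances to that set. Over all $i$, there are $3m^2q=O(n^4\log^3F)$ classes.
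\end{proof}

\end{document}
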